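# Model-Independent $\mathcal L_2$ Performance of Observers for Nonlinear Systems with Polynomially Separating Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state and unknown input estimation for plants whose nonlinearities satisfy an incremental quadratic constraint. We impose two conditions on the plant: a linear matrix inequality (LMI), and an inequality at each frequency of a set $\Omega$. They guarantee one $\mathcal L_2$ gain $\gamma$, from disturbances and noise to the estimation error, for every family of exogenous inputs whose differences have spectrum in $\Omega$ and obey a Remez-type inequality. This covers smooth observable nonlinear input models with compact state space and polynomially separating trajectories. When $\Omega=\mathbb R$, a single observer with growing memory and no input model attains the same $\gamma$, up to an input-dependent additive constant, for all linear models with imaginary eigenvalues and all smooth quasi-periodic inputs. For detectable nonresonant linear plants, the infimal $\gamma$ equals the best level that any causal estimator attains for the worst known sinusoid. In contrast, a model with an unstable manifold that is visible in its output can force an arbitrarily large loss. We do not optimize computational cost or the gain from the signal that drives the input model.

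## 1 Introduction

Many unknown inputs, such as drifts, biases and vibrations, have infinite energy. A linear plant admits an observer that is insensitive to all of them only under minimum-phase and rank conditions [1]. Without these conditions, the usual remedy is to append a model of the input to the plant. Corless and Chakrabarty [2] did this for nonlinear plants and nonlinear input models described by incremental quadratic constraints [3], and obtained an LMI that certifies $\mathcal L_2$ performance.

Their LMI couples the plant with the model. Its feasibility is established in [2] under a nonresonance condition, for linear systems and for nonlinearities with a sufficiently small Lipschitz constant. This leaves open which nonlinear models can be accommodated, what they cost in performance, and whether they must be known.

For linear plants and known linear models, the $\mathcal H_\infty$ cost of an internal model is studied in [4]. Unknown frequencies are treated by adaptive methods [5, 6, 7] and by nonlinear internal models [8, 9]. Statistical estimation of solutions of an unknown linear recurrence is understood up to logarithmic factors [10]. To our knowledge, no earlier result gives an optimal $\mathcal L_2$ level that is independent of a nonlinear input model.

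In this paper, we show that conditions on the plant alone determine an achievable level, provided that the possible inputs separate from one another as polynomials do (Theorem 1). The plant need not be minimum phase or globally Lipschitz, and the model need not satisfy any matrix inequality. We apply this to nonlinear models (Theorem 2) and to estimation without a model (Theorem 3). We then prove that the level is optimal for detectable nonresonant linear plants (Theorem 4), and that the conclusion fails for exponentially separating models (Theorem 5).

The main idea is that the frequency condition provides a *noncausal* input estimator. Its filter can be transferred from the measurements to a set of candidate inputs, whose future is known. A slowly varying average of the candidates then reproduces the noncausal performance causally. We use exponential weights and the doubling trick from online learning [11], whose connection with $\mathcal H_\infty$ filtering appears in [12, 13]. The recentered, rescaled nets resemble those of [14].

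## 2 Problem statement

### 2.1 Systems under consideration

The plant is

$$
\begin{aligned}
\dot x&=Ax+B_ff(t,y,q)+g_x(t,y)+Bw+B_dd,\\
q&=C_qx+D_{qf}f(t,y,q)+g_q(t,y)+D_qw+D_{qd}d,\\
y&=Cx+D_ff(t,y,q)+g_y(t,y)+Dw+D_dd .
\end{aligned}\tag{1}
$$

The output $y$ is measured, and $f,g_x,g_q,g_y$ are known. The unknown signal $d\in\mathcal L_2$ collects disturbances and noise. The exogenous input $w(t)\in\mathbb R^{n_w}$ is unknown and may be unbounded.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_J$ for the $\mathcal L_2$ norm on an interval $J$, and $\|\cdot\|_2=\|\cdot\|_{[0,\infty)}$. The root mean square of $\delta$ on $J$ is $\langle\delta\rangle_J=|J|^{-1/2}\|\delta\|_J$.

**Definition 1** ([3]). A symmetric matrix $M$ is an *incremental multiplier matrix* for $f$ if

$$
\begin{bmatrix}\tilde q\\ \tilde f\end{bmatrix}^{\top}M\begin{bmatrix}\tilde q\\ \tilde f\end{bmatrix}\ge0
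\quad\text{whenever}\quad \tilde f=f(t,y,q+\tilde q)-f(t,y,q).\tag{2}
$$

An *exogenous input model* is a system

$$
\dot x_m=F(x_m)+v,\qquad w=h(x_m),\tag{3}
$$

with $v$ unknown. Unknown constant parameters can be included in $x_m$. Solutions with $v=0$ are called *free*.

Throughout, $\Omega=-\Omega\subseteq\mathbb R$ is a nonempty finite union of closed intervals, which may be unbounded or single points. The positive integer $s$ in the next definition will be determined by the plant.

**Definition 2** (Polynomial separation). A nonempty family $\mathcal W$ of smooth signals $\mathbb R\to\mathbb R^{n_w}$ is *polynomially separating with degree $n$* if every difference $\delta$ of two members satisfies

$$
|\delta^{(j)}(t)|\le n^{j+1}\Big(1+\frac{\operatorname{dist}(t,J)}{|J|}\Big)^{n}\langle\delta\rangle_J,\qquad j=0,\dots,s,\tag{4}
$$

for all $t$ and all compact intervals $J$ with $|J|\ge n$. The family *has spectrum in $\Omega$* if the distributional Fourier transform of every such $\delta$ is supported in $\Omega$.

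The property persists when $n$ is increased. The spectral requirement is vacuous when $\Omega=\mathbb R$.

### 2.2 Problem statement

For estimates $\hat x$ and $\hat w$, let $e=\hat x-x$ and $\tilde w=\hat w-w$. The performance output is $z=He+H_w\tilde w$, with $H,H_w$ chosen by the user. A *causal estimator* is any map whose estimates on $[0,T]$ depend only on $y$ on $[0,T]$.

**Definition 3.** The level $\gamma$ is *achievable* for model (3) if there is a $\beta$ with the following property. For each $\varepsilon>0$ and each initial guess $(\hat x(0),\hat x_m(0))$, some causal estimator satisfies

$$
\|z\|_2^2\le\gamma^2\|d\|_2^2+\beta\big(|e(0)|^2+|\hat x_m(0)-x_m(0)|^2+\|v\|_2^2+\varepsilon^2\big)\tag{5}
$$

for all initial states and all $d,v\in\mathcal L_2$.

We seek levels $\gamma$ that do not depend on the model.

## 3 Proposed observers

As in [2, 3], we begin with a copy of the plant and two injections of the residual $r$:

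$$
\begin{aligned}
\dot{\hat x}&=A\hat x+B_ff(t,y,\hat q)+g_x+B\hat w+L_1r,\\
\hat q&=C_q\hat x+D_{qf}f(t,y,\hat q)+g_q+D_q\hat w+L_2r,\\
r&=C\hat x+D_ff(t,y,\hat q)+g_y+D\hat w-y .
\end{aligned}\tag{6}
$$

We make the usual well-posedness assumptions. The implicit equations are uniquely solvable, plant solutions exist on $[0,\infty)$, observer solutions exist locally, and all terms are locally integrable along solutions.

Let $\tilde f=f(t,y,\hat q)-f(t,y,q)$ and $\xi=(e,\tilde f,d,\tilde w)$. Then $z$ and the following quantities are linear functions of $\xi$:

$$
\begin{aligned}
r&=Ce+D_f\tilde f+D\tilde w-D_dd,\\
\tilde q&=C_qe+D_{qf}\tilde f+D_q\tilde w-D_{qd}d+L_2r,\\
\dot e=\mathcal A\xi&:=Ae+B_f\tilde f+B\tilde w-B_dd+L_1r .
\end{aligned}\tag{7}
$$

Fix $\gamma>0$ and an incremental multiplier matrix $M$. For real or complex $\xi$, put

$$
Q(\xi)=|z|^2-\gamma^2|d|^2+\begin{bmatrix}\tilde q\\ \tilde f\end{bmatrix}^{*}M\begin{bmatrix}\tilde q\\ \tilde f\end{bmatrix}.
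$$

**Condition 1.** There exist $P\succ0$, $L_1$, $L_2$ and $\alpha,\mu>0$ such that, for all $\xi$,

$$
2\operatorname{Re}(e^*P\mathcal A\xi)+Q(\xi)\le\mu|\tilde w|^2-\alpha\big(|e|^2+|r|^2+|\tilde w|^2\big).\tag{8}
$$

**Condition 2.** For every $\omega\in\Omega$, each nonzero complex $\xi$ with $\mathcal A\xi=i\omega e$ and $r=0$ satisfies $Q(\xi)<0$.

**Remark 1.** For fixed $L_2$, (8) is an LMI in $P$, $PL_1$, $M$, $\alpha$, $\mu$ and $\gamma^2$. Apart from the margin in $r$, it is the LMI of [2] with no input model and an arbitrarily large weight on $\tilde w$.

**Remark 2.** Condition 2 does not involve $L_1$ or $L_2$. Suppose that $[B_f^\top\ D_f^\top]^\top$ has full column rank. Then Condition 2 holds at $\omega$ whenever the design of [2] certifies a level below $\gamma$, with multiplier $M$, for sinusoids of known frequency $\omega$. Indeed, the derivative of the Lyapunov function vanishes on the vectors in question. This leaves $Q<0$ unless $e$, $\tilde w$ and $d$ all vanish, and in that case $\tilde f=0$.

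It remains to generate $\hat w$. Choose $\varepsilon>0$, integers $n_0\le n_1\le\cdots$, and families $\mathcal W_k$ of signals. With an exponent $k_*$ specified in Theorem 1, set

$$
\tau_k=n_k^{k_*},\qquad t_0=0,\qquad t_{k+1}=t_k+\tau_k,\qquad \varepsilon_k=2^{-k}\varepsilon,
$$

$$
I_k=[t_k,t_{k+1}],\qquad I_k^-=[t_k-\tau_k^2,\,t_k].
$$

On $I_0^-$, let $\hat w$ be any square-integrable initial guess. On $I_k$, proceed as follows.

1. *Fit.* Choose $w_c\in\mathcal W_k$ that minimizes $\langle\hat w-w_c\rangle_{I_k^-}$ to within $\varepsilon_k\tau_k^{-1/2}$.

2. *Candidates.* Put $\rho_j=2^j\varepsilon_k$. Stage $j\ge0$ consists of the times at which
$$\rho_j\le\varepsilon_k+\|r\|_{[t_k,t]}<2\rho_j .$$
At its start, take the signals $\phi_1,\dots,\phi_N$ of Lemma 4(b) with $R=\tau_k^{-1/4}\rho_j$. They approximate the possible corrections to $w_c$ of size at most $R$.

3. *Weights.* During stage $j$, set
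$$
\hat w=w_c+\sum_ip_i\phi_i,\qquad
p_i(t)\propto\exp\Big(-\frac{\tau_k^{1/4}}{\rho_j^{2}}\int^t (S_r^\dagger\phi_i)^\top r\Big),\qquad \sum_ip_i=1 .\tag{9}
$$
The integral starts at the beginning of the stage, and $S_r^\dagger$ is the adjoint of the filter $S_r$ of Lemma 3.

The filter $S_r^\dagger$ is noncausal, but it acts only on the known signals $\phi_i$. The observer is therefore causal.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold. There exist integers $s,k_*,n_*$ and a scalar $\beta>0$, depending only on the data in these conditions, with the following property.*

*Let $n_0\ge n_*$ and $t_k-\tau_k^2\ge-\tau_0^2$ for all $k$. Let each $\mathcal W_k$ be polynomially separating with degree $n_k$ and have spectrum in $\Omega$. Then, for every locally square-integrable $w$ on $[-\tau_0^2,\infty)$ and every $d\in\mathcal L_2$, the observer (6), (9) is defined for all $t\ge0$ and*

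$$
\|z\|_2^2+\sum_k\frac{\|e\|_{I_k}^2+\|\tilde w\|_{I_k}^2}{\beta\tau_k}
\le\gamma^2\|d\|_2^2+\beta\Big(|e(0)|^2+\|\tilde w\|_{I_0^-}^2+\varepsilon^2+\sum_k\Delta_k^2\Big),\tag{10}
$$

*where $\Delta_k=\inf_{\bar w\in\mathcal W_k}\|w-\bar w\|_{I_k^-\cup I_k}$.*

Section 5 contains the proof.

**Remark 3.** The actual input need not belong to any $\mathcal W_k$. It only has to be close to some member on each window, and that member may change from one window to the next.

### 3.1 Observers for polynomially separating models

We give two sources of polynomially separating families. Let $\mathcal E_\ell$ be the set of real signals annihilated by a product of at most $\ell$ factors $\frac{d}{dt}-i\lambda$, with $\lambda\in\Omega\cap[-\ell,\ell]$. Repeated factors are allowed. The first lemma is a Turán-type inequality; see [15] for related results.

**Lemma 1.** *For every $s$, the family $\mathcal E_\ell$ is polynomially separating with degree $128\ell^4$ and has spectrum in $\Omega$.*

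*Proof.* The spectral statement is clear. Each component of a difference lies in the complex solution space of an equation
$$\prod_{k=1}^{l}(\partial-i\lambda_k)g=0,\qquad \partial=\frac{d}{dt},\quad l=2\ell,\quad \lambda_k\in[-\ell,\ell].$$
Fix $T\ge1$, put $b=4l^2/T$, and give this space the norm $\|g\|^2=\int_{-\infty}^0e^{2bt}|g|^2dt$. If $E$ denotes evaluation at $0$, integration by parts gives

$$
\partial+\partial^*=E^*E-2bI .
$$

The eigenvalues of $\partial$ are imaginary, so taking traces gives $\|E\|^2=2lb$.

In an orthonormal Schur basis, $\partial$ is an imaginary diagonal matrix plus the strictly upper triangular part of $E^*E$. That part has norm at most $2lb$. The perturbation series for $e^{t\partial}$ terminates after $l$ terms. Hence

$$
\|\partial\|\le\ell+8l^3,\qquad \|e^{t\partial}\|\le(1+8l^3|t|/T)^l\le(1+|t|/T)^{8l^4}.
$$

The contribution of $(-\infty,-T]$ to $\|g\|^2$ is $e^{-2bT}\|e^{-T\partial}g\|^2$. It is at most $\frac12\|g\|^2$, because $e^{-4l^2}(1+8l^3)^l\le9e^{-4}$. Thus $\|g\|^2\le2T\langle g\rangle_{[-T,0]}^2$, and

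$$
|g^{(j)}(t)|=|E\partial^je^{t\partial}g|\le4l^{3/2}(\ell+8l^3)^j(1+|t|/T)^{8l^4}\langle g\rangle_{[-T,0]} .
$$

By translation and time reversal, this applies at either endpoint of any interval of length $T$. For $t\notin J$, use the nearer endpoint of $J$. For $t\in J$, use a subinterval of length $|J|/2$ with endpoint $t$. Summing squares over the components gives (4). ∎

Next consider (3) with $F$ and $h$ smooth. Let $\mathcal X$ be a compact set that is invariant, in both time directions, under the free flow. For two free motions in $\mathcal X$, let $\varrho(t)$ be the distance between their states and $\delta(t)$ the difference of their outputs.

**Condition 3.** There are $c_0,T_0,\varrho_0>0$ and an integer $l$ such that every such pair has the following properties.

- *Observability:* $\varrho(t)\le c_0\|\delta\|_{[t-T_0,t]}$ for all $t$.
- *Separation:* on each interval where $\varrho\le\varrho_0$, there is a vector polynomial $\pi$ of degree at most $l$ with $|\pi|\le\varrho\le c_0|\pi|$.

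**Remark 4.** The separation property holds with $l=1$ for action-angle models $\dot\varphi=\nu(\theta)$, $\dot\theta=0$, with $\varphi$ on a torus and $\theta$ in a compact set. It holds with $l=2$ for horocycle flows on compact quotients of $SL_2(\mathbb R)$, because conjugation by the horocycle subgroup is quadratic in time. These flows are mixing, so Definition 2 is not confined to sums of sinusoids.

**Lemma 2.** *Under Condition 3, for every $s$, the outputs of the free motions in $\mathcal X$ form a polynomially separating family of some degree.*

*Proof.* In this proof, $c$ denotes constants that depend on the model and on $s$. We first show that

$$
\varrho(t)\le c\,(1+\operatorname{dist}(t,J)/|J|)^l\langle\varrho\rangle_J\tag{11}
$$

for all $t$ and $J$. Norms of polynomials of degree at most $l$ satisfy (11), by scaling and equivalence of norms. There are three cases.

If $\varrho\le\varrho_0$ on the convex hull of $J\cup\{t\}$, then (11) follows directly.

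Suppose that $\varrho\le\varrho_0$ on $J$ but not on that hull. Apply the first case at the first point from $J$ towards $t$ where $\varrho=\varrho_0$. This bounds the right side of (11) below by $\varrho_0$. Since $\varrho(t)\le\operatorname{diam}\mathcal X$, (11) follows with a larger $c$.

Finally, suppose that $\varrho>\varrho_0$ somewhere in $J$. Each component of $J\cap\{\varrho<\varrho_0\}$ then has an endpoint where $\varrho=\varrho_0$. Applying the first case to each component gives $\langle\varrho\rangle_J\ge\varrho_0/c$, and (11) follows again.

Now let $|J|\ge2T_0$, and let $J'$ be the right half of $J$. Observability gives $\langle\varrho\rangle_{J'}\le c\langle\delta\rangle_J$. The Lie derivatives of $h$ are Lipschitz on $\mathcal X$, so $|\delta^{(j)}|\le c\varrho$ for $j\le s$. Applying (11) to $J'$ gives (4) for large $n$. ∎

**Theorem 2.** *Suppose that Conditions 1 and 2 hold.*

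*(a) Let model (3) satisfy Condition 3, and let its free outputs have spectrum in $\Omega$. Then $\gamma$ is achievable for initial guesses in $\mathcal X$ and model trajectories that remain in $\mathcal X$.*

*(b) For each $\ell$ and $\varepsilon$, one observer satisfies (5), with $\hat x_m(0)=0$, for all linear models $\dot x_m=A_mx_m+v$, $w=C_mx_m$ of order at most $\ell$ with eigenvalues in $i(\Omega\cap[-\ell,\ell])$. Only $\beta$ depends on $(A_m,C_m)$.*

*In both cases, $e$ and $\tilde w$ belong to $\mathcal L_2$. If $d=0$ and $v=0$, then $|e(t)|$ and $\|\tilde w\|_{[t,\infty)}$ decay exponentially.*

*Proof.* Apply Theorem 1 with constant $n_k$ and the family of Lemma 2 or Lemma 1. Write $\tau=\tau_k$. For $t<0$, let $w$ and $\hat w$ be the free outputs through $x_m(0)$ and $\hat x_m(0)$, and let $v=0$.

With $c$ depending on the model, Gronwall's inequality gives

$$
\|\tilde w\|_{I_0^-}\le c|\hat x_m(0)-x_m(0)|,\qquad \Delta_k\le c\|v\|_{I_k^-\cup I_k}.
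$$

The windows have bounded overlap. Hence (10) gives (5) and $e,\tilde w\in\mathcal L_2$.

Now let $d=0$ and $v=0$, and put $S(t)=\int_t^\infty(|e|^2+|\tilde w|^2)$. By (2) and (8), $\frac{d}{dt}e^\top Pe\le\mu|\tilde w|^2$. Therefore $|e(t)|^2\le c(S(t-1)-S(t))$ for $t\ge1$. Applying (10) from an initial time $t_k\ge\tau^2$ gives

$$
S(t_k)\le c\big(S(t_k-\tau^2)-S(t_k)+4^{-k}\varepsilon^2\big).
$$

Thus $S$, and with it $e$, decays exponentially. ∎

### 3.2 Estimating without an exogenous input model

The degree in Lemma 1 and the window length in Theorem 1 grow only polynomially. We can therefore let the degree increase with time and dispense with the model. Consider inputs

$$
w=C_mx_m+h(\varphi,\theta)+w_0,\qquad
\dot x_m=A_mx_m+v_m,\quad \dot\varphi=\nu(\theta)+v_\varphi,\quad \dot\theta=v_\theta .\tag{12}
$$

All dimensions are arbitrary. The eigenvalues of $A_m$ lie in $i\Omega$, with Jordan blocks of size at most $l\ge1$. The functions $\nu,h$ are $C^\infty$, the function $h$ is $2\pi$-periodic in each component of $\varphi\in\mathbb R^{n_\varphi}$, and $\theta(\cdot)$ is bounded. If $\Omega\ne\mathbb R$, we require $h=0$.

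**Theorem 3.** *Suppose that Conditions 1 and 2 hold, and fix $\sigma\in(0,1]$. There is one observer, independent of all data and dimensions in (12), with the following property. For every input (12) with*

$$
(1+t)^{\sigma l}v_m\in\mathcal L_2,\qquad (1+t)^\sigma(v_\varphi,v_\theta,w_0)\in\mathcal L_2,
$$

*there is a finite $\beta_w$ such that, for all $e(0)$ and all $d\in\mathcal L_2$,*

$$
\|z\|_2^2\le\gamma^2\|d\|_2^2+\beta|e(0)|^2+\beta_w .
$$

*Proof.* Put $n_0=\max(n_*,128)$ and

$$
n_k=\max\big(n_0,\lfloor t_k^{\sigma/(6k_*)}\rfloor\big),\qquad
\ell_k=\lfloor(n_k/128)^{1/4}\rfloor,\qquad \mathcal W_k=\mathcal E_{\ell_k}.
$$

Then $\tau_k^2\le\max(\tau_0^2,t_k^{\sigma/3})$, so Theorem 1 applies. Take $\varepsilon=1$, and $w=\hat w=0$ for $t<0$. It suffices to prove that $\sum\Delta_k^2<\infty$, and we may assume that $k$ is large. Constants $c$ in this proof depend on (12).

On $J=I_k^-\cup I_k$, compare $w$ with the output of (12) that has the same state at the left endpoint and zero $v_m,v_\varphi,v_\theta,w_0$. Their $\mathcal L_2(J)$ distance is at most

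$$
c\big(|J|^l\|v_m\|_J+|J|^2\|(v_\varphi,v_\theta)\|_J+\|w_0\|_J\big).
$$

We have $|J|\le2t_k^{\sigma/3}$, and each $t$ lies in $O((1+t)^{\sigma/3})$ windows. The hypotheses therefore make these distances square summable.

In the comparison signal, truncate the Fourier series of $h(\cdot,\theta)$ to indices of size at most $\ell_k^{1/n_\varphi}/c$. For $c$ large enough, the resulting signal belongs to $\mathcal E_{\ell_k}$. By smoothness, the uniform truncation error is $O(\ell_k^{-j})$ for every $j$. Since $\ell_k$ grows as a positive power of $t_k\ge k$, the $\mathcal L_2(J)$ norms of these errors are also square summable. ∎

**Remark 5.** For $\Omega=\mathbb R$ and $\sigma<1/6$, this one observer handles $\ln(1+t)$, $t^5\sin\omega t$ and $\sin(\omega t+(1+t)^{1/3})$, with $\omega$ unknown. It also handles the output of any smooth system along a motion converging to a hyperbolic limit cycle, and finite sums of all these signals. No excitation assumption is needed.

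## 4 Linear error dynamics

In this section, $f,g_x,g_q,g_y$ are absent. We first show that the level cannot be improved by any causal estimator, even one that knows the input frequency.

**Theorem 4.** *Suppose that $(A,C)$ is detectable and that*

$$
\begin{bmatrix}A-i\omega I&B\\ C&D\end{bmatrix}\ \text{has full column rank for every }\omega\in\Omega .\tag{13}
$$

*Suppose that $\gamma_0$ is achievable for each linear model with $A_m=\left[\begin{smallmatrix}0&-\omega\\ \omega&0\end{smallmatrix}\right]$, $\omega\in\Omega$, and arbitrary $C_m$. The estimator and $\beta$ may depend on the model. Then Conditions 1 and 2 hold for every $\gamma>\gamma_0$.*

*Proof.* Consider a trajectory with $v=0$ and $y=0$ on $[0,T]$, and set $d=0$ afterwards. All its multiples produce the same estimates on $[0,T]$. Apply (5), with zero initial guess, to the multiples $\pm\lambda$. Adding and letting $\lambda\to\infty$ gives

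$$
\|Hx+H_ww\|_{[0,T]}^2\le\gamma_0^2\|d\|_{[0,T]}^2+\beta\big(|x(0)|^2+|x_m(0)|^2\big).\tag{14}
$$

*Condition 2.* Let $\xi$ be as in that condition. The real and imaginary parts of $(x,w)=e^{i\omega t}(e,\tilde w)$, with disturbance $-e^{i\omega t}d$, are trajectories with $y=0$. Both come from the model with $C_m=[\operatorname{Re}\tilde w\ \ {-\operatorname{Im}\tilde w}]$.

Adding the two instances of (14) and letting $T\to\infty$ gives $|z|\le\gamma_0|d|$. By (13), $d\ne0$. Hence $Q(\xi)<0$.

*Condition 1.* We claim that some $P\succ0$ makes

$$
q_P(x,d)=2x^\top P(Ax+B_dd)+|Hx|^2-\gamma^2|d|^2
$$

negative definite on $\mathcal N=\ker[C\ \ D_d]$. Suppose not. Separate the affine set $\{(P,-q_P|_{\mathcal N})\}$ from the open cone of positive definite pairs. This gives a nonzero pair $\Sigma_1,\Sigma_2\succeq0$, with the range of $\Sigma_2$ in $\mathcal N$, such that

$$
\operatorname{tr}(\Sigma_1P)\le\operatorname{tr}(\Sigma_2q_P)\quad\text{for all symmetric }P .
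$$

Write $\Sigma_2=ZZ^\top$, where $Z=\left[\begin{smallmatrix}X&0\\ U&U_1\end{smallmatrix}\right]$ and $X$ has full column rank. Put $Y=AX+B_dU$. The linear and constant parts in $P$ give

$$
YX^\top+XY^\top=\Sigma_1\succeq0,\qquad \|HX\|_F^2\ge\gamma^2\big(\|U\|_F^2+\|U_1\|_F^2\big).\tag{15}
$$

In particular, $X$ has at least one column, since otherwise $\Sigma_1=0$ and $\Sigma_2=0$.

If $X^\top u=0$, then $u^\top\Sigma_1u=0$, so $\Sigma_1u=0$ and $Y^\top u=0$. Hence $Y=X\Theta$ for some $\Theta$, and $\Theta+\Theta^\top\succeq0$.

For every vector $u$, the signals $x=Xe^{\Theta(t-T)}u$, $d=Ue^{\Theta(t-T)}u$, $w=0$ form a trajectory with $y=0$. Put $\Psi=X^\top H^\top HX-\gamma_0^2U^\top U$. Then (14) gives

$$
K(T):=\beta e^{-\Theta^\top T}X^\top Xe^{-\Theta T}-\int_0^Te^{-\Theta^\top t}\Psi e^{-\Theta t}dt\succeq0 .
$$

Since $\dot K=-\Psi-\Theta^\top K-K\Theta$, we have $\frac{d}{dT}\operatorname{tr}K\le-\operatorname{tr}\Psi$. As $\operatorname{tr}K$ remains nonnegative, $\operatorname{tr}\Psi\le0$.

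Together with (15) and $\gamma>\gamma_0$, this forces $U=0$. Thus $AX=X\Theta$ and $CX=0$, where all eigenvalues of $\Theta$ have nonnegative real part. This contradicts detectability and proves the claim.

The form $q_P$ is also negative definite on $\{x=0\}$. By the projection lemma [16], negativity on these two subspaces implies that

$$
q_P+2x^\top PL_1(Cx+D_dd)
$$

is negative definite for some $L_1$. Replacing $(x,d)$ by $(e,-d)$ gives (8) for small $\alpha$ and large $\mu$. ∎

**Remark 6** (Connection to classical rank conditions). For $H=0$ and $H_w=0$, Condition 1 reduces to detectability and Condition 2 reduces to (13). The latter is the nonresonance condition of [2] on $i\Omega$. By Theorem 2, these two rank tests suffice for $\mathcal L_2$ estimation of $x$ and $w$ under each nonlinear model in part (a), whatever its Lipschitz constant.

### 4.1 Models that cause an unbounded loss

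Some restriction on the separation of model trajectories is necessary.

**Theorem 5.** *Suppose that (3) has two free motions on $\mathbb R$ whose states approach each other as $t\to-\infty$, and whose output difference $\delta$ satisfies $0<\|\delta\|_{(-\infty,0]}<\infty$. For every $\gamma_0$, there is a stable linear plant such that Conditions 1 and 2 hold with $\Omega=\mathbb R$ for every $\gamma>1$, but $\gamma_0$ is not achievable for this model.*

*Proof.* Let $U$ be the causal filter with transfer function $(1-\lambda)/(1+\lambda)$. Take a stable realization of $y=U^kw+d$, and let $z=\tilde w$. Condition 1 holds with $L_1=0$. In Condition 2 we have $|d|=|\tilde w|\ne0$, so it holds for $\gamma>1$.

Suppose that $\gamma_0$ is achievable. Start both motions at a time $t_*<0$, with zero plant state and with the first motion as the initial guess. Let $\delta_*$ be $\delta$ restricted to $[t_*,0]$. Apply the respective noises $\mp\frac12U^k\delta_*$ until time $0$, and no noise afterwards.

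The two measurements, and therefore the two estimates, agree until time $0$. Add the two instances of (5), and let $\varepsilon\to0$ and $t_*\to-\infty$. This gives

$$
\|\delta\|_{(-\infty,0]}\le\gamma_0\|U^k\delta\|_{(-\infty,0]} .
$$

The Laguerre functions with transforms $\sqrt2\,U^j/(1+\lambda)$, $j\in\mathbb Z$, form an orthonormal basis of $\mathcal L_2(\mathbb R)$. Those with $j<0$ span $\mathcal L_2(-\infty,0]$, and $U$ increases $j$ by one. The right side therefore tends to zero as $k\to\infty$, which is a contradiction for large $k$. ∎

## 5 Proof of Theorem 1

Here $c$ denotes constants that depend only on the data in Conditions 1 and 2. The symbol $\Lambda$ denotes quantities bounded by $cn^c$, independently of $\tau$ and $k_*$. Both may change between occurrences.

By (8), there is a real matrix $\Gamma$ such that $a=\Gamma\xi$ satisfies

$$
2\operatorname{Re}(e^*P\mathcal A\xi)+Q(\xi)=\mu\big(|\tilde w|^2-|a|^2\big),\qquad |e|+|r|+|\tilde w|\le c|a|.\tag{16}
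$$

With $V=e^\top Pe$, (2) then gives

$$
\dot V+|z|^2-\gamma^2|d|^2\le\mu\big(|\tilde w|^2-|a|^2\big).\tag{17}
$$

Our aim is to make the energy of $\tilde w$ smaller than that of $a$. We need three lemmas. The first constructs the noncausal estimator.

**Lemma 3.** *There is an integer $s\ge4$ with the following property. For $n\ge4$, put*

$$
\kappa=n^{2s-4},\qquad \Omega_n=\{\omega:\ |\omega|\le n^2,\ \operatorname{dist}(\omega,\Omega)\le1/(2\kappa)\}.
$$

*There are convolution operators $\chi,S_a,S_r$ such that:*

- *each has a real kernel $k$ with $\int(1+|t|)|k(t)|dt\le\Lambda$;*
- *$\chi$ is self-adjoint and has symbol $1$ near $\Omega_n$;*
- *$\|S_a\|^2\le1-1/\kappa$ on $\mathcal L_2(\mathbb R)$;*
- *every solution of (7) on $I=[0,\tau]$, with $\tau\ge1$ and $a\in\mathcal L_2(I)$, when extended by zero, satisfies*

$$
\chi\tilde w=S_aa+S_rr+b,\qquad \|b\|_{\mathcal L_1}\le\Lambda\|a\|_I .\tag{18}
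$$

*Proof.* Write $E_\omega\xi=(\mathcal A\xi-i\omega e,\ r)$ and $W\xi=\tilde w$. By Condition 2 and (16), $|W\xi|<|\Gamma\xi|$ for nonzero $\xi\in\ker E_\omega$, $\omega\in\Omega$.

For each $n$, every sufficiently large $\kappa$ satisfies

$$
|W\xi|^2+\frac4\kappa|\xi|^2\le|\Gamma\xi|^2+\frac\kappa2|E_\omega\xi|^2
\quad\text{for all }\xi\text{ and all }\omega\in\Omega,\ |\omega|\le n^2+1 .\tag{19}
$$

Otherwise, a convergent subsequence of counterexamples with $|\xi|=1$ would contradict the preceding strict inequality.

The least admissible $\kappa\ge1$ is a nondecreasing function of the real variable $n$. It is semialgebraic by the Tarski–Seidenberg theorem, and semialgebraic functions of one variable have at most polynomial growth [17]. Hence some $s\ge4$ makes (19) valid with $\kappa=n^{2s-4}$ for all $n\ge4$.

By mollification, choose an even symbol $0\le\chi\le1$ that equals $1$ near $\Omega_n$, is supported within $1/(2\kappa)$ of $\Omega_n$, and has its first three derivatives bounded by $\Lambda$. Each point of its support is within $1/\kappa$ of a frequency covered by (19). Since $\|E_\omega-E_{\omega'}\|\le|\omega-\omega'|$, on this support we have

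$$
G_\omega:=\Gamma^\top\Gamma+\kappa E_\omega^*E_\omega\succeq W^\top W+\frac3\kappa I .
$$

Define the symbols

$$
S_a=\chi WG_\omega^{-1}\Gamma^\top,\qquad [\,S_e\ \ S_r\,]=\chi\kappa WG_\omega^{-1}E_\omega^* .
$$

Then, for every $\xi$,

$$
\chi W\xi=S_a\Gamma\xi+S_e(\mathcal A\xi-i\omega e)+S_rr .\tag{20}
$$

Moreover,

$$
S_aS_a^*\preceq WG_\omega^{-1}W^\top\preceq(1+3/\kappa)^{-1}I\preceq(1-1/\kappa)I .
$$

All these symbols are conjugate symmetric and supported in $|\omega|\le n^2+1$. They and their first three derivatives are bounded by $\Lambda$. This gives real kernels with the stated bounds.

Apply (20) to the Fourier transform of the truncated solution, and integrate the term $\dot e$ by parts. We obtain the identity in (18), with

$$
b(t)=k_e(t-\tau)e(\tau)-k_e(t)e(0),
$$

where $k_e$ is the kernel of $S_e$.

To bound $b$, let $\Pi$ be the orthogonal projector with kernel $\mathcal A(\ker\Gamma)$. On $\ker\Gamma$, the quantities $e,r,\tilde w$ vanish, so (20) gives $S_e=S_e\Pi$. Also, $\Pi\mathcal A$ vanishes on $\ker\Gamma$, so $|\Pi\dot e|\le c|a|$. Together with $|e|\le c|a|$ and $\tau\ge1$, this gives $\sup_I|\Pi e|\le c\|a\|_I$. The bound on $b$ follows. ∎

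Let $\mathcal B_n$ be the space of bounded real signals on $\mathbb R$ with spectrum in $\Omega_n$, with norm $\|\cdot\|_\infty$. The next lemma provides the candidates. In the observer, it is used with the time origin at $t_k$.

**Lemma 4.** *Let $\mathcal W$ be polynomially separating with degree $n\ge4$ and have spectrum in $\Omega$. Let $\tau\ge n^2\kappa$ and $I^-=[-\tau^2,0]$. There is a linear map $\delta\mapsto\delta^\flat$ with the following properties.*

*(a) For each difference $\delta$ of members of $\mathcal W$, we have $\delta^\flat\in\mathcal B_n$ and*

$$
\|\delta^\flat\|_\infty\le cn\langle\delta\rangle_{I^-},\qquad
\sup_{[0,\tau]}|\delta-\delta^\flat|\le\frac{c}{n\sqrt\kappa}\langle\delta\rangle_{I^-}.
$$

*(b) For $w_c\in\mathcal W$ and $R>0$, the set*

$$
\{(\bar w-w_c)^\flat:\ \bar w\in\mathcal W,\ \langle\bar w-w_c\rangle_{I^-}\le R\}
$$

*contains an $(R/\tau)$-net $\phi_1=0,\phi_2,\dots,\phi_N$ with $\log N\le\Lambda\log\tau$.*

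*Proof.* (a) Let $\zeta(t)=\operatorname{sinc}^n(u)$, where $u=nt/\tau^2$ and $\operatorname{sinc}u=\int_0^1\cos(u\lambda)\,d\lambda$. The function $\operatorname{sinc}$ and all its derivatives are bounded by $\min(1,2/|u|)$. Hence

$$
|\zeta^{(j)}(t)|\,(1+|t|/\tau^2)^n\le(n/\tau)^{2j}\min(1,2/|u|)^n(1+|u|/n)^n\le e^4(n/\tau)^{2j}.
$$

The last step follows by considering $|u|\le4$ and $|u|\ge4$ separately. By (4) and Leibniz's rule,

$$
\|(\zeta\delta)^{(j)}\|_\infty\le cn^{j+1}\langle\delta\rangle_{I^-},\qquad j\le s .
$$

The spectrum of $\zeta\delta$ lies within $n^2/\tau^2\le1/(2\kappa)$ of $\Omega$.

Fix a smooth even function $\psi$ that is supported in $[-1,1]$ and equals $1$ near $0$. Let $\delta^\flat$ be $\zeta\delta$ filtered by the symbol $\psi(\omega/n^2)$. Then $\delta^\flat\in\mathcal B_n$, and the first bound holds.

The moments of positive order of this filter's kernel vanish. Taylor's formula therefore gives

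$$
\|\zeta\delta-\delta^\flat\|_\infty\le cn^{-2s}n^{s+1}\langle\delta\rangle_{I^-}.
$$

On $[0,\tau]$, we have $|1-\zeta|\le n^2/\tau$ and $|\delta|\le cn\langle\delta\rangle_{I^-}$. Since $n^3/\tau\le n^{1-s}=1/(n\sqrt\kappa)$, the second bound follows.

(b) Sample $J=[-n,0]$ at $2n^3+1$ equally spaced points $u_i$. For any difference $\delta$, (4) gives $|\dot\delta|\le n^2\langle\delta\rangle_J$ on $J$. Hence

$$
\langle\delta\rangle_J\le\max_i|\delta(u_i)|+\tfrac12\langle\delta\rangle_J .
$$

Using (4) again, and then part (a), we obtain

$$
\|\delta^\flat\|_\infty\le cn^2(1+\tau^2)^n\max_i|\delta(u_i)|.\tag{21}
$$

If $\langle\bar w-w_c\rangle_{I^-}\le R$, then all samples of $\bar w-w_c$ have norm at most $nR$. The sample vectors thus lie in a cube of side $2nR$ and dimension $n_w(2n^3+1)$. Divide it into cubes of side $R/(cn^2\tau(1+\tau^2)^n)$, and select one member from each occupied cube. By (21), for $c$ large enough, their images together with $0$ form the required net. ∎

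Now consider a curve $t\mapsto\Phi_t$ in a finite-dimensional subspace of $\mathcal B_n$. Assume that it is piecewise absolutely continuous and vanishes outside $I=[0,\tau]$. Put $\vartheta(t)=\Phi_t(t)$ and

$$
\mathcal V=\sup_t\|\Phi_t\|_\infty+\sum_{\text{jumps}}\|\Phi_{t+}-\Phi_{t-}\|_\infty+\Big(\int_I\|\partial_t\Phi_t\|_\infty^2\,dt\Big)^{1/2}.
$$

**Lemma 5.** *For solutions as in Lemma 3,*

$$
\|\tilde w\|_I^2\le\Big(1-\frac1\kappa\Big)\|a\|_I^2+\|\tilde w-\vartheta\|_I^2+2\mathcal R+\Lambda\mathcal V\|a\|_I ,\tag{22}
$$

*where $\mathcal R=\int_I(S_r^\dagger\Phi_t)(t)^\top r(t)\,dt$.*

*Proof.* For a kernel $k$,

$$
(k*\vartheta)(t)-(k*\Phi_t)(t)=\int k(u)\,(\Phi_{t-u}-\Phi_t)(t-u)\,du .\tag{23}
$$

As a function of $t$, $\|\Phi_{t-u}-\Phi_t\|_\infty$ has $\mathcal L_2$ norm at most $(|u|^{1/2}+|u|)\mathcal V$. For the kernels of $\chi$ and $S_r^\dagger$, Minkowski's inequality therefore bounds the $\mathcal L_2$ norm of (23) by $\Lambda\mathcal V$.

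Take the inner product of (18) with $\vartheta$. Move $\chi$ and $S_r$ onto $\vartheta$ and apply (23). Using $\chi\Phi_t=\Phi_t$ and (16), we obtain

$$
\int_I\vartheta^\top\tilde w\le(1-1/\kappa)^{1/2}\|\vartheta\|_I\|a\|_I+\mathcal R+\Lambda\mathcal V\|a\|_I .
$$

Twice the left side equals $\|\vartheta\|_I^2+\|\tilde w\|_I^2-\|\tilde w-\vartheta\|_I^2$. Twice the first term on the right is at most $\|\vartheta\|_I^2+(1-1/\kappa)\|a\|_I^2$. This gives (22). ∎

### 5.1 Proof of Theorem 1

*Existence.* On $I_k$, Lemma 4 gives $|\hat w-w_c|\le\Lambda(\varepsilon_k+\|r\|_{[t_k,t]})$. By (16), (17) and Gronwall's inequality, $e$ is bounded and $a,r$ are square integrable on $I_k$. There are therefore only finitely many stages, and no finite escape occurs.

*One interval.* Take $t_k$ as the time origin, and omit $k$ from $n,\tau,I,I^-$. Require $k_*\ge2s-2$, so that Lemma 4 applies. Fix any $\bar w\in\mathcal W_k$, and put

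$$
\delta=w_c-\bar w,\qquad X=\tau^{1/2}\langle\delta\rangle_{I^-},\qquad \rho=\varepsilon_k+\|r\|_I .
$$

We apply Lemma 5 to $\Phi_t=\delta^\flat+\sum_ip_i(t)\phi_i$, $t\in I$. Since $\tilde w-\vartheta=(\delta-\delta^\flat)+(\bar w-w)$, Lemma 4(a) gives

$$
\|\tilde w-\vartheta\|_I^2\le\frac{c}{n^2\kappa}X^2+2\|w-\bar w\|_I^2 .\tag{24}
$$

In stage $j$, write $R_j=\tau^{-1/4}\rho_j$, $\eta_j=\tau^{1/4}\rho_j^{-2}$ and $l_i=(S_r^\dagger\phi_i)^\top r$. Then $\|\phi_i\|_\infty\le\Lambda R_j$ and $|l_i|\le\Lambda R_j|r|$. Also

$$
\dot p_i=-\eta_jp_i\Big(l_i-\sum_{i'}p_{i'}l_{i'}\Big).
$$

Hence $\|\partial_t\Phi_t\|_\infty\le\Lambda\eta_jR_j^2|r|=\Lambda\tau^{-1/4}|r|$. The stages that occur satisfy $\sum_j\rho_j\le2\rho$, which bounds the sum of the jumps. We conclude that

$$
\mathcal V\le\Lambda\tau^{-1/4}(\rho+X).\tag{25}
$$

Next we bound $\mathcal R$. The derivative of $\log\sum_i\exp(-\eta_j\int^tl_i)$ is $-\eta_j\sum_ip_il_i$. Integrating over stage $j$ shows that, for every index $i'$,

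$$
\int\sum_ip_il_i\le\int l_{i'}+\frac{\log N}{\eta_j}.\tag{26}
$$

Over all stages, the last terms sum to at most $\Lambda\tau^{-1/4}\rho^2\log\tau$. It remains to choose $i'$ in each stage and bound $\int\big(S_r^\dagger(\phi_{i'}+\delta^\flat)\big)^\top r$.

If $R_j\ge\langle\delta\rangle_{I^-}$, Lemma 4(b) gives an index with $\|\phi_{i'}+\delta^\flat\|_\infty\le R_j/\tau$. These stages contribute at most

$$
\Lambda\sum_j(R_j/\tau)\,\tau^{1/2}\rho\le\Lambda\tau^{-3/4}\rho^2 .
$$

In the other stages, choose $\phi_{i'}=0$. They form an initial part of $I$, on which the $\mathcal L_2$ norm of $r$ is at most $2\tau^{1/4}\langle\delta\rangle_{I^-}$. By Cauchy–Schwarz, they contribute at most

$$
\Lambda\tau^{3/4}\langle\delta\rangle_{I^-}^2=\Lambda\tau^{-1/4}X^2 .
$$

Therefore

$$
\mathcal R\le\Lambda\tau^{-1/4}(\log\tau)(\rho^2+X^2).\tag{27}
$$

Recall that $\tau=n^{k_*}$ and that $\Lambda$ does not depend on $k_*$. Fix $k_*$ so large that $\Lambda\tau^{-1/4}\log\tau\le1/(n^2\kappa)$ for all $n\ge4$. Substitute (24), (25) and (27) into (22), and use $\rho\le\varepsilon_k+c\|a\|_I$. This gives

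$$
\|\tilde w\|_I^2-\|a\|_I^2\le-\frac1\kappa\|a\|_I^2+2\|w-\bar w\|_I^2+\frac{c}{n^2\kappa}\big(X^2+\|a\|_I^2+\varepsilon_k^2\big).\tag{28}
$$

By the choice of $w_c$ and the triangle inequality,

$$
X\le2\tau^{-1/2}\big(\|\tilde w\|_{I^-}+\|w-\bar w\|_{I^-}\big)+\varepsilon_k .
$$

Insert this into (28) and take the infimum over $\bar w$. With $\kappa_k=n_k^{2s-4}$ and $n_*$ large enough, we obtain

$$
\|\tilde w\|_{I_k}^2-\|a\|_{I_k}^2\le-\frac{\|a\|_{I_k}^2}{2\kappa_k}+\frac{c\,\|\tilde w\|_{I_k^-}^2}{n_k^2\kappa_k\tau_k}+c\big(\Delta_k^2+\varepsilon_k^2\big).\tag{29}
$$

*Summation.* Fix $t$ in the interior of $I_j$. It can lie in $I_k^-$ only if $k>j$. For each value $n\ge n_j$, at most $n^{k_*}+1$ windows $I_k^-$ with $n_k=n$ contain $t$. Hence

$$
\sum_{k:\ t\in I_k^-}\frac1{n_k^2\kappa_k\tau_k}\le\frac2{\kappa_j}\sum_{n\ge n_j}\frac1{n^2}\le\frac4{n_*\kappa_j}.
$$

The same bound, with $j=0$, holds for $t\in I_0^-$.

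Since $|\tilde w|\le c|a|$ for $t\ge0$, we can enlarge $n_*$ so that summing (29) gives, for every $K$,

$$
\int_0^{t_K}\big(|\tilde w|^2-|a|^2\big)\le-\sum_{k<K}\frac{\|a\|_{I_k}^2}{4\kappa_k}+c\Big(\|\tilde w\|_{I_0^-}^2+\varepsilon^2+\sum_{k<K}\Delta_k^2\Big).
$$

Combine this with the integral of (17), and use (16), $V\ge0$ and $\kappa_k\le\tau_k$. Letting $K\to\infty$ gives (10). ∎

## 6 Example

Consider the magnetic bearing model of [2], with one sign reversed and sensor noise added:

$$
\dot x=\begin{bmatrix}x_2+w_1\\ x_3+x_3|x_3|\\ w_2\end{bmatrix},\qquad
y=\begin{bmatrix}x_1-0.1w_1+d\\ x_2\end{bmatrix},\qquad z=e_1 .
$$

The nonlinearity is not globally Lipschitz. The plant is nonminimum phase, since $x_1=e^{10t}$, $w_1=10e^{10t}$ produces no output.

Take $q=x_3$, $f=q|q|$, any $\gamma>1$, and

$$
M=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
L_1=-\begin{bmatrix}1&1\\0&3\\0&2\end{bmatrix},\qquad
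L_2=\begin{bmatrix}0&-1\end{bmatrix},
$$

$$
e^\top Pe=\gamma^2e_1^2+(e_2-e_3)^2+e_3^2 .
$$

For $\tilde w=0$, the left side of (8) equals

$$
-(\gamma^2-1)e_1^2-\gamma^2r_1^2-2e_2^2-2e_3^2 .
$$

The terms involving $\tilde w$ do not contain $\tilde f$. Hence Condition 1 holds for small $\alpha$ and large $\mu$.

The constraints in Condition 2 give

$$
e_2=0,\qquad \tilde f=-e_3,\qquad \tilde w=i\omega(e_1,e_3),\qquad d=(1-0.1i\omega)e_1 .
$$

Thus, for every real $\omega$ and every nonzero $\xi$ that satisfies them,

$$
Q=\big(1-\gamma^2(1+0.01\omega^2)\big)|e_1|^2-2|e_3|^2<0 .
$$

Theorems 2 and 3 therefore apply with $\Omega=\mathbb R$ and every $\gamma>1$. For instance, the observer of Theorem 3 attains this level when $w_1$ comes from a Van der Pol oscillator and $w_2=\ln(1+t)$, without knowing either fact.

No causal estimator attains a level below $1$, even if $w$ is known. Indeed, changing $x_1(0)$ by $\pm1$ and taking $d=\mp1$ on $[0,T]$ leaves $y$ unchanged there, and $T$ is arbitrary.

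## 7 Conclusions

One LMI and one frequency condition on the plant guarantee the same $\mathcal L_2$ level for all polynomially separating input families with spectrum in $\Omega$. For the inputs in Theorem 3, no model is needed. The level is optimal for detectable nonresonant linear plants. For nonlinear plants, the two conditions are shown only to be sufficient.

The hypotheses of Theorems 2 and 5 are not complementary, so a complete classification of input models remains open. The observers store past signals, solve a generally nonconvex fitting problem and use large nets. Finding efficient realizations is a separate problem.
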